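# Hiding User Reliability in Truth Discovery: The Exact Utility-Privacy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A truth discovery server learns the truths and, along the way, how reliable each user is. Perturbation mechanisms for truth discovery are usually designed to protect the readings. We ask what it costs to protect the reliability. A user observes $N$ objects with Gaussian errors of unknown variance, and the report must make any two variances within $\tau$ of each other $(\epsilon,\delta)$-indistinguishable, whatever the truths are. We prove that, as $N\to\infty$ and $\delta\to0$ at any rate, the largest Fisher information that such a report can carry about the truths is

$$(1+o(1))\,\frac{\epsilon}{\tau}\left(\sqrt{\frac{N}{\ln(1/\delta)}}+\sqrt2\,\ln N\right)^2 .$$

The upper bound covers all mechanisms, and a mechanism running in nearly linear time attains it. The formula gives the number of users needed for a target accuracy, including the leading constant. Gaussian noise with a secret random variance is optimal exactly when $\ln(1/\delta)=o(N/\ln^2N)$. Under pure privacy it carries only $O(1)$ information, whereas the optimum is $(2\epsilon/\tau)\ln^2N$.

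## 1. Introduction

Crowd sensing systems combine readings of the same objects from users of very different quality. Truth discovery does so by estimating the truths together with a weight for each user. Li et al. [1] proposed to make this procedure private as follows. Each user secretly draws one variance from an exponential distribution, and adds Gaussian noise of that variance to all readings. Their analysis concerns the privacy of a single reading.

**Privacy Concerns.** A user's error variance is sensitive too. It can reveal the user's device, skill or diligence, and it persists from one task to the next. Cryptographic protocols for truth discovery therefore hide reliability scores as well as readings [2]. Noise of a fixed variance does not hide reliability, because a server that knows the truths can estimate the total variance to accuracy $O(N^{-1/2})$ and subtract the public part.

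The secret variance of [1] behaves differently. The server learns only the sum of the user's variance and a random number, however many objects there are. So this mechanism offers some protection for a secret other than the one it was designed for. Is a secret variance the best way to hide reliability, and how useful can the report of a user with hidden reliability be?

**Proposed Mechanism.** We answer both questions. Our mechanism starts with the perturbation of [1]. It then creates increasingly noisy copies of the readings, and lets each copy push one common Gaussian vector in its own direction. A secret offset conceals how much noise the copies contained to begin with. The pushes add up over logarithmically many noise scales, which produces the term $\ln N$.

**Contributions.**

- We determine the optimal information and the optimal number of users, with leading constants, for every sequence $\delta\to0$, including $\delta=0$ (Theorem 4.5).
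- We prove a non-asymptotic upper bound for arbitrary mechanisms. It needs privacy for only one pair of variances (Theorem 4.4).
- We find the exact range of $\delta$ in which a secret variance is optimal. Under pure privacy, our mechanism improves by a factor of order $\ln^2N$ on every such mechanism, and on every locally differentially private one (Section 5).

Section 2 defines the problem and Section 3 presents the mechanisms. Section 4 contains the analysis, and Section 5 compares the result with existing mechanisms. Related work and conclusions follow in Sections 6 and 7. Appendix A treats constant $\delta$.

## 2. Problem Definition

There are $N$ objects with truths $\theta\in\mathbb R^N$, and $S$ independent users. User $s$ holds readings $X_s\sim\mathcal N(\theta,v_sI)$ and sends a report $Y_s=\mathcal M_s(X_s)$. A mechanism is any Markov kernel from $\mathbb R^N$ to a standard Borel space. Its only input is the readings, since reliabilities are not known in advance. We write $Q_{\theta,v}$ for the law of the report when the input is $\mathcal N(\theta,vI)$.

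**Definition 2.1 (Reliability Privacy).** A mechanism is $(\epsilon,\delta)$-*reliability private* at resolution $\tau$ if

$$Q_{\theta,v}(A)\le e^\epsilon Q_{\theta,v'}(A)+\delta$$

for all events $A$, all $\theta\in\mathbb R^N$, and all $v,v'\ge0$ with $|v-v'|\le\tau$.

This is an instance of Pufferfish privacy [3]. The guarantee assumes nothing about the truths, and it holds against a server that knows them. Below, "private" refers to this definition.

**Definition 2.2 (Utility).** Let $\xi=(X-\theta)/v$. The *score* of a report is $a(Y)=\mathbb E[\xi\mid Y]$, and its *information* is $J(\theta,v)=\mathbb E|a(Y)|^2$.

Thus $J$ is the trace of the Fisher information matrix for $\theta$. Unperturbed readings have $J=N/v$.

*Problem Definition.* Fix $\epsilon,\tau,\rho>0$ and a compact interval $V\subset(0,\infty)$. Let $\Theta=\{\theta:|\theta|^2\le\rho N\}$. We seek the largest $J(\theta,v)$ of a private mechanism, for $\theta\in\Theta$ and $v\in V$. We also seek $S_N(\alpha)$, the least number of users for which some private mechanisms and some aggregate $\hat\theta$ satisfy

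$$\tfrac1N\,\mathbb E|\hat\theta-\theta|^2\le\alpha\qquad\text{for all }\theta\in\Theta\text{ and }v_1,\dots,v_S\in V.$$

Unless stated otherwise, limits are taken as $N\to\infty$ with $\delta=\delta_N\to0$. Put $L=\ln(1/\delta)$, with $L=\infty$ for $\delta=0$, and define

$$\mathcal I_N=\frac\epsilon\tau\Big(\sqrt{N/L}+\sqrt2\ln N\Big)^2,\qquad \kappa=\sqrt{\mathcal I_N/N}.$$

Dividing the readings by $\sqrt\tau$ reduces the problem to $\tau=1$, which we assume from now on.

## 3. Methodology

### 3.1 Perturbation with a Secret Variance

Throughout, $G$ denotes a fresh $\mathcal N(0,I)$ vector.

> **Algorithm 1: Secret-Variance Perturbation**
>
> **Input:** Readings $x$ and a distribution on $[0,\infty)$.
>
> 1. Draw $W$ from the distribution.
> 2. Return $x+\sqrt W\,G$.

The mechanism of [1] is the case in which $W$ is exponential. For any law of $W$ and $N\ge3$,

$$(N-2)\,\mathbb E\frac1{v+W}\le J(\theta,v)\le N\,\mathbb E\frac1{v+W}.\tag{1}$$

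Indeed, $\mathbb E[\xi\mid Y,W]=(Y-\theta)/(v+W)$, and Jensen's inequality gives the upper bound. The lower bound is Cauchy–Schwarz applied to $a(Y)$ and $(Y-\theta)/|Y-\theta|^2$.

**Proposition 3.1.** *If $W$ is exponential with rate $\lambda$, Algorithm 1 is $(0,1-e^{-\lambda})$-private for every $N$. Whatever $\epsilon$ is, no smaller $\delta$ works for all $N$.*

*Proof.* The report is a randomized function of $\theta$ and $v+W$. A shift of at most $1$ changes the law of $W$ by at most $1-e^{-\lambda}$ in total variation. Conversely, by the law of large numbers, the event $|Y-\theta|^2<(v+1)N$ has limiting probability $1-e^{-\lambda}$ under variance $v$, and $0$ under variance $v+1$. ∎

With this calibration, (1) gives only $J=O(N\delta\ln(1/\delta))$. Still, the exponential law is useful, because it enforces one direction of the privacy inequality without any $\delta$. Our mechanism uses it for that direction.

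### 3.2 Proposed Mechanism

Let $N$ be large and $\eta=1/\ln N$. If $L>N/\ln^3N$, we use the *checkpoints*

$$t_j=(1+\eta)^j\ln^2N,\qquad j=0,\dots,m,$$

where $m$ is the largest index with $t_m\le N/\ln^4N$, and we set $t_*=t_m$. Note that $m\eta\sim\ln N$. If $L\le N/\ln^3N$, we use no checkpoints and set $t_*=0$.

Checkpoint $j$ has a budget $b_j$ and a threshold $\gamma_j$, defined by

$$b_j=(1-2\eta)\eta\epsilon t_j,\qquad \Pr\{\mathcal N(0,1)\ge\gamma_j\}=e^{-b_j}.$$

Summing a geometric series gives

$$\Lambda(k):=\sum_{j:\,t_j<k}b_j\le(1-\eta)\,\epsilon\min(k,t_*).\tag{2}$$

Let $T=t_*+1+L/\epsilon$ and $\beta=(1+L/\epsilon)^{-1/2}$. For $\delta=0$ this means $T=\infty$ and $\beta=0$. Define a probability density on $[0,T]$ by

$$p(k)=C_p^{-1}e^{-\epsilon k+\Lambda(k)}.\tag{3}$$

Integrating over $[0,1]$ shows that $C_p\ge(1-e^{-\epsilon})/\epsilon$.

> **Algorithm 2: Reliability-Private Perturbation**
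>
> **Input:** Readings $x\in\mathbb R^N$. **Output:** Report $Y\in\mathbb R^N$.
>
> 1. Draw $W$ exponential with rate $\epsilon$, and set $x'=x+\sqrt W\,G$.
> 2. Draw a secret offset $K$ with density $p$.
> 3. If $K>t_*$, return $Y=\beta x'+\sqrt{1-\beta^2(K-t_*)}\,G$.
> 4. Otherwise call $j$ *active* if $t_j\ge K$. Using one standard Brownian motion $B$ in $\mathbb R^N$, form the copies $U_j=x'+B(t_j-K)$ for active $j$.
> 5. Apply Gram–Schmidt to $U_m,U_{m-1},\dots$, noisiest copy first, to get orthonormal vectors $e_m,e_{m-1},\dots$.
> 6. Draw $Z\sim\mathcal N(0,I)$ conditioned on $\langle Z,e_j\rangle\ge\gamma_j$ for all active $j$. Return $Y=\beta U_m+Z$.

*Example: Take $\delta=0$, so that the report is $Z$. Checkpoint $j$ moves $Z$ by about $\sqrt{2\epsilon\eta t_j}$ along $e_j$, whose mean is about $\sqrt{\eta/(t_jN)}\,\theta$. The product does not depend on $t_j$. All checkpoints thus contribute about equally, and the mean of the report is about $\sqrt{2\epsilon/N}\,(\ln N)\,\theta$.*

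The mechanism has three convenient properties.

- It does not depend on $\rho$ or $V$, and it needs no interaction.
- It uses $O(N\ln^4N)$ arithmetic operations and scalar samples, since $m=O(\ln^2N)$.
- Individual readings can be protected as well, by first adding Gaussian noise of any fixed variance. This only shifts $v$, so it preserves both reliability privacy and the first-order utility.

## 4. Theoretical Analysis

We use two standard facts.

**(F1)** Let $U_j=\theta+B(u_j)$ with $0<u_i<\dots<u_m$. Define

$$d_j=\frac1{u_j}-\frac1{u_{j+1}},\qquad F_j=\frac1{\sqrt{d_j}}\Big(\frac{U_j}{u_j}-\frac{U_{j+1}}{u_{j+1}}\Big),$$

where fractions with index $m+1$ are read as zero. Then the $F_j$ are independent and $F_j\sim\mathcal N(\sqrt{d_j}\,\theta,I)$. This holds because $r\mapsto rB(1/r)$ is a Brownian motion.

**(F2)** Suppose the law of $F\in\mathbb R^d$ has relative entropy at most $D$ with respect to $\mathcal N(0,I)$. Talagrand's inequality [4] states that the quadratic Wasserstein distance between the two laws is at most $\sqrt{2D}$. Hence

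$$|\mathbb EF|^2\le2D,\qquad(\mathbb E|F|^2)^{1/2}\le\sqrt d+\sqrt{2D}.$$

### 4.1 Utility Analysis

**Theorem 4.1.** *Uniformly over $\theta\in\Theta$ and $v\in V$, the report of Algorithm 2 satisfies*

$$\mathbb EY=(1+o(1))\,\kappa\theta,\qquad\mathbb E|Y|^2\le(1+o(1))N,\qquad J(\theta,v)\ge(1-o(1))\,\mathcal I_N.$$

The proof needs the following lemma, which is proved in Appendix B.

**Lemma 4.2.** *Let $F_j\sim\mathcal N(\sqrt{d_j}\,\theta,I)$ be independent for $i\le j\le m$, where $0\le i\le m\le N-4$. Let $\Pi_j$ be the projection onto the orthogonal complement of $F_{j+1},\dots,F_m$, and let $e_j=\Pi_jF_j/|\Pi_jF_j|$. Then:*

*(a) $\mathbb E[e_j\mid\Pi_j]=\psi_j\sqrt{d_j}\,\Pi_j\theta$, where $(N+2+d_j|\theta|^2)^{-1/2}\le\psi_j\le(N-m)^{-1/2}$.*

*(b) $\mathbb E|\theta-\Pi_j\theta|^2\le|\theta|^2\,\big(m+|\theta|^2\sum_ld_l\big)/(N-m-3)$.*

*Proof of Theorem 4.1.* Without checkpoints, $\mathbb EY=\beta\theta$ and $\beta\sim\kappa\to0$. Also $\mathbb E|Y|^2\le N+\beta^2N(\rho+v+1/\epsilon)$. The first two claims follow in this case.

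Now suppose there are checkpoints. Let $\mu_j$ be the mean of a standard normal variable conditioned to exceed $\gamma_j$. The second moment of that variable is $1+\gamma_j\mu_j$. Since $b_0\to\infty$, we have, uniformly in $j$,

$$\mu_j\sim\gamma_j\sim\sqrt{2b_j}\sim\sqrt{2\epsilon\eta t_j}.\tag{4}$$

*Second moment.* By (2) and (4), $\mathbb E|Z|^2\le N+O(t_*)=(1+o(1))N$. The term $\beta U_m$, or $\beta x'$ in Step 3, has second moment at most $\beta^2N(\rho+v+1/\epsilon+t_*)$. This is $o(N)$, because $\beta^2t_*\le\epsilon/\ln N$. The triangle inequality in $L^2$ gives the second claim.

*Mean.* We have

$$\mathbb EY=\beta\theta+\mathbb E\sum_{j\text{ active}}\mu_je_j.$$

Given $W$ and $K$, the copies are as in (F1), with $u_j=v+W+t_j-K$. Gram–Schmidt produces the same vectors from $F_m,F_{m-1},\dots$ as from $U_m,U_{m-1},\dots$. So Lemma 4.2 applies.

Let $\mathcal E=\{W\le\ln N,\ K\le\ln N\}$. On $\mathcal E$, all checkpoints are active, $u_j\sim t_j$, and $\sum_ld_l=1/u_0\to0$. Since $|\theta|^2\le\rho N$, Lemma 4.2 gives

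$$\Big|\mathbb E[e_j\mid W,K]-\sqrt{d_j/N}\,\theta\Big|=o\big(\sqrt{d_j/N}\,|\theta|\big)$$

uniformly in $j$ and on $\mathcal E$. Moreover, $d_j\sim\eta/t_j$ for $j<m$, and $d_m\sim1/t_m$. By (4),

$$\sum_j\mu_j\sqrt{d_j}=(1+o(1))\sqrt{2\epsilon}\,m\eta+O(\sqrt\eta)\sim\sqrt{2\epsilon}\,\ln N.$$

It remains to bound the contribution of $\mathcal E^c$. By (2) and (3), $p(k)=O(e^{-\epsilon k})$ for $k\le t_0$, and $p(k)=O(e^{-\eta\epsilon k})$ for all $k$. Therefore

$$\Pr(\mathcal E^c)=O(N^{-\epsilon}\ln N),\qquad\mathbb EK=O(\ln^2N).$$

For every active $j$ we have $\mu_j^2d_j=O(t_j/u_j)=O(1+K)$. By Lemma 4.2(a) and Cauchy–Schwarz, the contribution of $\mathcal E^c$ has norm at most

$$O\Big(m\sqrt{\Pr(\mathcal E^c)(1+\mathbb EK)}\Big)\frac{|\theta|}{\sqrt N}=o\Big(\frac{|\theta|}{\sqrt N}\Big).$$

The mechanism commutes with orthogonal maps, so $\mathbb EY=g(|\theta|)\,\theta$ for a scalar $g$. We have shown that $g\sim\beta+\sqrt{2\epsilon/N}\ln N\sim\kappa$, which is the first claim.

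*Information.* With or without checkpoints, the Jacobian of $\theta\mapsto\mathbb EY$ is $\mathbb E[Y\xi^{\top}]=\mathbb E[Ya(Y)^{\top}]$. It multiplies vectors orthogonal to $\theta$ by $g$. At $\theta=0$ it multiplies all vectors by $g(0+)$. Let $\Pi$ project onto $N-1$ such directions. Then

$$(N-1)g=\mathbb E\langle\Pi Y,a(Y)\rangle\le\big(\mathbb E|Y|^2\cdot J\big)^{1/2}.$$

Hence $J\ge(1-o(1))N\kappa^2=(1-o(1))\mathcal I_N$. ∎

### 4.2 Privacy Analysis

**Theorem 4.3.** *Algorithm 2 is $(\epsilon,\delta)$-reliability private.*

*Proof.* Fix $\theta$ and $d\in[0,1]$. For $v>0$, let $H_{k,v}$ be the output law of Steps 3–6 when $K=k$ and $x'\sim\mathcal N(\theta,vI)$. We claim that, as measures,

$$H_{k,v}\le e^{\Lambda(k+d)-\Lambda(k)}H_{k+d,\,v+d}\qquad(0\le k\le T-d).\tag{5}$$

If $k>t_*$, both laws equal $\mathcal N\big(\beta\theta,(1+\beta^2(v+t_*-k))I\big)$.

Let $k\le t_*$. The $e_j$ are orthonormal. So, given the copies, the density of $Z$ with respect to $\mathcal N(0,I)$ is exactly

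$$\prod_{j:\,t_j\ge k}e^{b_j}\,\mathbf 1\{\langle z,e_j\rangle\ge\gamma_j\}.$$

The factors with $k\le t_j<k+d$ have product at most $e^{\Lambda(k+d)-\Lambda(k)}$. Delete them.

If some factors remain, they depend only on the copies with $t_j\ge k+d$, by the order used in Step 5. These copies include $U_m$. They are jointly distributed as $\theta+B(v+t_j-k)$ under both $(k,v)$ and $(k+d,v+d)$. The resulting output law is therefore $H_{k+d,v+d}$.

If no factor remains, the output is $\beta U_m+G$. This has the Gaussian law displayed above, which is again $H_{k+d,v+d}$. This proves (5).

Let $\tilde Q_v=\int p(k)H_{k,v}\,dk$. By (3),

$$p(k)\,e^{\Lambda(k+d)-\Lambda(k)}=e^{\epsilon d}p(k+d)\qquad(0\le k\le T-d).$$

Integrating (5) gives $\tilde Q_v(A)\le e^\epsilon\tilde Q_{v+d}(A)+\Pr\{K>T-1\}$. The last term is absent when $T=\infty$. Otherwise, (2) and the bound on $C_p$ give

$$\Pr\{K>T-1\}\le e^{-\epsilon(T-1-t_*)}=\delta.$$

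Finally, Step 1 gives

$$Q_{\theta,v}=\int_0^\infty\epsilon e^{-\epsilon w}\,\tilde Q_{v+w}\,dw.$$

Averaging the inequality for $\tilde Q$ yields $Q_{\theta,v}(A)\le e^\epsilon Q_{\theta,v+d}(A)+\delta$. Restricting the integral to $w\ge d$ yields the other direction, $Q_{\theta,v+d}\le e^{\epsilon}Q_{\theta,v}$. ∎

### 4.3 Utility-Privacy Trade-off

We now show that no mechanism does better. Write $\zeta_n=\delta\sum_{k=0}^{n-1}e^{k\epsilon}$.

**Theorem 4.4.** *Let $v_0,h>0$. Suppose a mechanism satisfies*

$$Q_{w,v_0}(A)\le e^\epsilon Q_{w,v_0+1}(A)+\delta$$

*for all $w\in\mathbb R^N$ and all events $A$. Then, for every $\theta$ and every integer $n\ge1$ with $\zeta_n\le1/2$,*

$$\sqrt{J(\theta,v_0+h)}\le\sqrt{N/n}+\sqrt{2\epsilon}\,\ln n+\sqrt{\zeta_nN/h}+C,$$

*where $C$ depends only on $\epsilon$ and $h$.*

The idea is to apply privacy $n$ times, each time explaining the same report by a noisier input. The score then splits into $n$ increments, and every initial segment of these increments has its own entropy budget.

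*Proof.* By translating the input, assume $\theta=0$. Let $u_k=h+k$ and $U_k=B(u_k)$ for $0\le k\le n$. Define $d_j$ and $F_j$ as in (F1).

Let $R_k$ be the law of $(U_0,\dots,U_k,Y)$ when $Y$ is drawn from $Q_{U_k,v_0}$. Under $R_0$, the input is $X=U_0+\sqrt{v_0}\,G$, and $\mathbb E[U_0/h\mid X]=X/(v_0+h)$. So the score at variance $v_0+h$ is

$$a(Y)=\mathbb E_{R_0}[U_0/h\mid Y].\tag{6}$$

*Step 1: one measure dominated at every level.* The laws $Q_{w,v_0}$ are mutually absolutely continuous, so they have jointly measurable densities $q(w,y)$ with respect to $Q_{0,v_0}$. Then $\bar q(w,y)=\mathbb E\,q(w+G,y)$ is a density of $Q_{w,v_0+1}$. The hypothesis says that $\int(q-e^\epsilon\bar q)_+\le\delta$ for each $w$.

Let $r=\min(e^\epsilon,q/\bar q)$, with $r=e^\epsilon$ where $\bar q=0$. Define the measures

$$P_k=\Big(\prod_{j<k}r(U_j,Y)\Big)R_k,\qquad\text{so that}\quad P_k\le e^{k\epsilon}R_k.$$

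Integrating $U_{k+1}$ out of $P_{k+1}$ gives $P_k$ with its factor $q(U_k,Y)$ replaced by

$$(r\bar q)(U_k,Y)=\min(q,e^\epsilon\bar q)(U_k,Y).$$

So this marginal is at most $P_k$, and the mass lost is at most $e^{k\epsilon}\delta$. Consequently $P_n$ has mass $1-\zeta$ for some $0\le\zeta\le\zeta_n$.

Let $P=P_n/(1-\zeta)$. For each $k\le n$, the marginal of $P$ on $(U_0,\dots,U_k,Y)$ is at most $2e^{k\epsilon}R_k$. Its relative entropy with respect to $R_k$ is therefore at most $k\epsilon+1$.

*Step 2: the increments.* Write $\|\cdot\|$ for the norm of $L^2(P)$, and let $c_j=\|\mathbb E_P[F_j\mid Y]\|$. Under $R_k$, the vector $(F_0,\dots,F_{k-1})$ is standard Gaussian and independent of $(U_k,Y)$. The chain rule for relative entropy and (F2), applied conditionally on $Y$, give

$$\sum_{j<k}c_j^2\le2(k\epsilon+1),\qquad k=1,\dots,n.\tag{7}$$

Let $\ell=\sum_{j<n}1/u_j\le\ln n+1+1/h$. The weights $1/u_{j+1}$ are decreasing and at most $1$. Summation by parts in (7) thus gives $\sum_{j<n}c_j^2/u_{j+1}\le2+2\epsilon\ell$. Since $d_j=1/(u_ju_{j+1})$ for $j<n$, Cauchy–Schwarz gives

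$$\sum_{j<n}c_j\sqrt{d_j}\le\sqrt{\ell(2+2\epsilon\ell)}\le\sqrt{2\epsilon}\,\ell+\frac1{\sqrt{2\epsilon}}.$$

Applying (F2) to $U_n/\sqrt{u_n}$ gives $\|U_n/u_n\|\le\sqrt{N/n}+\sqrt{2\epsilon+2}$. Now

$$\frac{U_0}h=\sum_{j<n}\sqrt{d_j}\,F_j+\frac{U_n}{u_n}.$$

Hence, for a constant $C'$ depending only on $\epsilon$ and $h$,

$$M:=\big\|\mathbb E_P[U_0/h\mid Y]\big\|\le\sqrt{N/n}+\sqrt{2\epsilon}\,\ln n+C'.\tag{8}$$

*Step 3: the lost mass.* On $(U_0,Y)$, write $R_0=(1-\zeta)P+\zeta P'$ with $P'$ a probability measure. If $\zeta=0$, omit the terms involving $P'$. By (6), $J=\mathbb E_{R_0}\langle a(Y),U_0/h\rangle$.

Both $(1-\zeta)\mathbb E_P|a|^2$ and $\zeta\,\mathbb E_{P'}|a|^2$ are at most $J$. Cauchy–Schwarz on each part therefore gives

$$J\le\sqrt J\,M+\sqrt J\,\big(\zeta\,\mathbb E_{P'}|U_0/h|^2\big)^{1/2}.$$

Since $P'\le R_0/\zeta$, (F2) bounds the last factor by

$$\sqrt{\zeta/h}\,\big(\sqrt N+\sqrt{2\ln(1/\zeta)}\big)\le\sqrt{\zeta_nN/h}+1/\sqrt h.$$

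Together with (8), this proves the theorem. ∎

**Theorem 4.5 (Utility-Privacy Trade-off).** *Let $\delta_N\to0$, where $\delta_N=0$ is allowed.*

*(a) For each $v>0$, every private mechanism has $\sup_{\theta\in\mathbb R^N}J(\theta,v)\le(1+o(1))\mathcal I_N$, uniformly over mechanisms. Algorithm 2 attains this value on all of $\Theta\times V$.*

*(b) For each fixed $\alpha\in(0,\rho)$,*

$$S_N(\alpha)=(1+o(1))\Big(\frac1\alpha-\frac1\rho\Big)\frac N{\mathcal I_N}.$$

*Proof.* (a) Apply Theorem 4.4 with $v_0=h=v/2$ and

$$n=\min\{N,\lfloor(L-2\ln L)/\epsilon\rfloor\},$$

where $n=N$ if $\delta=0$. Then $\zeta_n\le1/(\epsilon L^2)$, $\ln n\le\ln N$, and $\sqrt{N/n}\le1+(1+o(1))\sqrt{\epsilon N/L}$. The upper bound follows. Theorems 4.1 and 4.3 show that it is attained.

(b) For the upper bound, fix $z>1/\alpha-1/\rho$. Let $S=\lceil z/\kappa^2\rceil$ users run Algorithm 2, and put

$$\hat\theta=\frac{z\rho}{1+z\rho}\cdot\frac1{S\kappa}\sum_sY_s.$$

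By Theorem 4.1, the squared bias plus the variance, per object, is at most

$$\frac{\rho+z\rho^2}{(1+z\rho)^2}+o(1)=\frac1{z+1/\rho}+o(1).$$

This is below $\alpha$ for large $N$. Since $\kappa\to0$, we have $S\sim zN/\mathcal I_N$. Let $z\downarrow1/\alpha-1/\rho$.

For the lower bound we use the van Trees argument [5]. Give all users the same variance $v\in V$, and draw $\theta\sim\mathcal N(0,\rho'I)$ with $\rho'<\rho$. By projection we may assume $\hat\theta\in\Theta$. The event $\theta\notin\Theta$ has exponentially small probability, so $\mathbb E|\hat\theta-\theta|^2\le(\alpha+o(1))N$.

The vector $\Xi=\sum_s\xi_s-\theta/\rho'$ is jointly Gaussian with the readings and uncorrelated with them. It is therefore independent of $\hat\theta$, which gives $\mathbb E\langle\hat\theta-\theta,\Xi\rangle=N$.

In this identity we may replace $\Xi$ by its conditional mean given $\theta$ and the reports, which is $\sum_sa_s(Y_s)-\theta/\rho'$. Given $\theta$, the scores are independent and centered. By (a) and Cauchy–Schwarz,

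$$N^2\le(\alpha+o(1))N\cdot\big((1+o(1))S\,\mathcal I_N+N/\rho'\big).$$

Rearranging and letting $\rho'\uparrow\rho$ completes the proof. ∎

We draw three conclusions. (1) If $\delta$ is polynomially small in $N$, then $\Theta(\ln N)$ users are necessary and sufficient. (2) Pure privacy needs $\Theta(N/\ln^2N)$ users, so even a tiny $\delta$ matters greatly. (3) The optimal aggregate weights all users equally, and the lower bound holds even if the server is told their variances.

## 5. Comparison with Existing Mechanisms

**Fixed Variance.** If $u=o(\sqrt N)$, the statistic $|Y-\theta|^2$ separates $\mathcal N(\theta,uI)$ from $\mathcal N(\theta,(u+1)I)$ with vanishing error. So a private Gaussian mechanism of fixed variance has $J=O(\sqrt N)$. Its likelihood ratios are unbounded, so it never achieves $\delta=0$.

**Local Differential Privacy.** A mechanism that is $\epsilon$-locally differentially private for the whole vector of readings also hides reliability. For such a mechanism, the posterior of $X$ is at most $e^\epsilon$ times its prior. By (F2), $J\le2\epsilon/v$. Bounds of this kind appear in [6].

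**Secret Variance.** The next result covers every choice of variance distribution.

**Proposition 5.1.** *For each fixed $\omega\in(0,1)$ and $v>0$, every private instance of Algorithm 1 satisfies*

$$J(\theta,v)\le\frac{(1+o(1))\,\epsilon}{1-\omega}\,\max\Big\{\frac NL,\frac8{\omega^2}\Big\}.$$

*Proof.* Let $n=\lfloor\min\{\omega^2N/8,\ L-2\ln L\}/\epsilon\rfloor$, omitting the second entry if $\delta=0$. Let $A=\{y:|y-\theta|^2\le(1-\omega)nN\}$. We use the standard bounds $\Pr\{\chi^2_N\le N\}\ge1/2$ and $\Pr\{\chi_N^2\le(1-\omega)N\}\le e^{-\omega^2N/4}$. Applying privacy $n$ times gives

$$\tfrac12\Pr\{v+W\le(1-\omega)n\}\le Q_{\theta,v}(A)\le e^{n\epsilon}Q_{\theta,v+n}(A)+\zeta_n\le e^{-\omega^2N/8}+\frac1{\epsilon L^2}.$$

By (1), $J\le N/((1-\omega)n)+o(1)+O(N/L^2)$, which implies the claim. ∎

Conversely, for $\delta>0$, Algorithm 2 without checkpoints is a rescaling of Algorithm 1 with variance $W+T-K$. The proofs of Theorems 4.1 and 4.3 show that this version is private and has $J\ge(1-o(1))\epsilon N/L$, however fast $L$ grows. Comparing with $\mathcal I_N$, we conclude that **a secret variance is asymptotically optimal if and only if $\ln(1/\delta)=o(N/\ln^2N)$.**

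The table lists the information $J$ in two regimes.

| Mechanism | $\delta=1/N$ | $\delta=0$ |
|---|---|---|
| Pure local differential privacy | $O(1)$ | $O(1)$ |
| Exponential variance [1], calibrated by Proposition 3.1 | $O(\ln N)$ | not applicable |
| Fixed variance | $O(\sqrt N)$ | not private |
| Best secret variance | $\sim\epsilon N/\ln N$ | $O(1)$ |
| Algorithm 2 (optimal) | $\sim\epsilon N/\ln N$ | $\sim2\epsilon\ln^2N$ |

## 6. Related Work

The perturbation mechanisms of [1, 7] protect the values that users submit. Miao et al. [2] treat reliability as a secret and protect it with homomorphic encryption. We are not aware of earlier work that determines the cost of hiding it by local perturbation.

Hiding a parameter of a distribution is the subject of Pufferfish privacy [3] and attribute privacy [8]. The general Wasserstein mechanism [9] does not apply here, because Gaussians with different variances are at infinite $\infty$-Wasserstein distance. The closest results are those of Ding [10] and Yang et al. [11]. They calibrate additive noise of fixed scale to Gaussian priors whose means and variances depend on the secret. Lin et al. [12] prove distortion bounds for hiding statistics such as a standard deviation, under a guessing criterion and mainly for a holder who knows the distribution. Our results optimize over all mechanisms and give the sharp dependence on dimension. For hiding a shift instead of a variance, Wei et al. [13] show that the ordinary Gaussian mechanism is asymptotically optimal among additive mechanisms in high dimension.

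Several ingredients come from elsewhere. Step 1 of Algorithm 2 is the mechanism of [1], and noise of random power is also used in covert communication [14]. Conditioning a random vector on a cap or half-space is the idea of PrivUnit and its Gaussian version [15, 16]. Nested Brownian copies are used for noise reduction in [17]. The logarithm in Theorem 4.4 has a deterministic analogue that guided our argument: Khanin, Khmelev and Sobolevskii [18] show that action minimizers in a bounded time-dependent potential can reach, but not exceed, speeds logarithmic in the time horizon. Appendix A uses the recursion of optimal partition selection [19] and a correlation test of the kind used in tracing attacks [20].

## 7. Conclusions

We determined how much a user can tell a truth discovery server while hiding how reliable the user is. A secret Gaussian variance with a suitable law is optimal until $\delta$ is almost exponentially small. Beyond that point the optimum levels off at $(2\epsilon/\tau)\ln^2N$, and a different mechanism is needed to reach it.

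The optimality statements are asymptotic, with $\epsilon$ fixed. The checkpoints were chosen to keep the proofs short, and they become effective only for very large $N$. Theorem 4.4 also relies on two features of the model: the mechanism is not given the user's variance, and privacy must hold for all truths. We have not determined the optimum when either is relaxed.

## Appendix A. Special Case: Constant δ

Fix $\delta\in(0,1)$ and let

$$f(x)=\min\{e^\epsilon x+\delta,\ 1-e^{-\epsilon}(1-x-\delta),\ 1\}.$$

If an event has probability $x$ under one of two $(\epsilon,\delta)$-indistinguishable laws, it has probability at most $f(x)$ under the other. Put $\pi_0=0$ and $\pi_{k+1}=f(\pi_k)$. Since $f(x)\ge\min(x+\delta,1)$, this sequence reaches $1$. Let $D$ be the nonnegative integer variable with $\Pr\{D<k\}=\pi_k$, and let $D'$ be independent and uniform on $[0,1]$.

**Theorem A.1.** *Fix $v>0$, and let $J_N^*$ be the supremum of $J(\theta,v)$ over all $\theta$ and all private mechanisms. Then*

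$$\mathbb E\frac1{v+D+D'}\le\liminf_{N\to\infty}\frac{J_N^*}N\le\limsup_{N\to\infty}\frac{J_N^*}N\le\mathbb E\frac1{v+D}.$$

*If privacy is required only for variances that differ by exactly $1$, the limit equals the upper bound and is attained by Algorithm 1 with $W=D$.*

*Proof.* The ratios $\Pr\{D=k\}/\Pr\{D=k-1\}$ are slopes of successive chords of the concave function $f$, so they are nonincreasing. To compare $D$ with $D+1$, it therefore suffices to check half-lines. For half-lines, both privacy inequalities follow from $\pi_{k+1}=f(\pi_k)$. So $W=D$ protects gaps of exactly $1$.

For $d\in[0,1]$, both $D+D'$ and $d+D+D'$ have a uniform fractional part. Given that part, their integer parts are distributed as $D$ and as one of $D$, $D+1$. So $W=D+D'$ protects all gaps up to $1$. Both lower bounds now follow from (1).

For the upper bound, take any sequence of private mechanisms, and translate so that $\theta=0$. Let $\hat a(y)$ be a unit vector in the direction of the score at $(0,v)$. Under $(0,v)$, put

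$$\Gamma_0=\frac{\langle\hat a(Y),X\rangle}{v\sqrt N}.$$

Since $\mathbb E[\Gamma_0\mid Y]=|a(Y)|/\sqrt N$, we have $J/N\le\mathbb E(\Gamma_0)_+^2$.

Now draw $\theta\sim\mathcal N(0,wI)$ with $w=N^{-3/4}$, and let $\Gamma=\langle\hat a(Y),\theta\rangle/(w\sqrt N)$. This is a function of $(\theta,Y)$. Its laws under variances $v+k$ and $v+k+1$ are thus $(\epsilon,\delta)$-indistinguishable.

Under variance $v+k$, the residual $\theta-wX/(v+k+w)$ is centered Gaussian, independent of $(X,Y)$, with covariance at most $wI$. As $wN\to\infty$,

$$\Gamma=\frac{\langle\hat a(Y),X\rangle}{(v+k)\sqrt N}+o_P(1)\le\frac1{\sqrt{v+k}}+o_P(1).\tag{9}$$

Fix $k$ and $z>(v+k)^{-1/2}$. Applying the continuous increasing function $f$ a total of $k$ times shows that $\limsup\Pr\{\Gamma>z\}\le\pi_k$ under variance $v$.

Since $Nw^2\to0$, the input laws $\mathcal N(0,(v+w)I)$ and $\mathcal N(0,vI)$ are at total variation distance $o(1)$. By the equality in (9) with $k=0$, the same tail bounds hold for $\Gamma_0$. Thus, for almost every $z>0$,

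$$\limsup\Pr\{\Gamma_0>z\}\le\Pr\{(v+D)^{-1/2}>z\}.$$

The fourth moments of $\Gamma_0$ are bounded, because $|\Gamma_0|\le|X|/(v\sqrt N)$. We may therefore integrate against $2z\,dz$, which gives $\limsup J/N\le\mathbb E[1/(v+D)]$. Only gaps of exactly $1$ were used. ∎

## Appendix B. Proof of Lemma 4.2

(a) Let $F\sim\mathcal N(z,I)$ in $\mathbb R^n$, with $n\ge4$. Then $|F|^2$ is distributed as $\chi^2_{n+2M}$, where $M$ is Poisson with mean $|z|^2/2$. Put $\phi_n=\mathbb E[1/\chi_{n+2M}]$.

Differentiating the Poisson weights in $z$ gives $\nabla\phi_n=(\phi_{n+2}-\phi_n)z$. Differentiating the Gaussian density gives $\nabla\phi_n=\mathbb E[(F-z)/|F|]$. Comparing the two yields the classical identity $\mathbb E[F/|F|]=\phi_{n+2}\,z$. By Jensen's inequality,

$$(n+2+|z|^2)^{-1/2}\le\phi_{n+2}\le\big(\mathbb E\,\chi_{n+2}^{-2}\big)^{1/2}=n^{-1/2}.$$

Condition on $\Pi_j$, which is independent of $F_j$. Apply the identity in the range of $\Pi_j$, with $n=N-m+j$ and $z=\sqrt{d_j}\,\Pi_j\theta$. This proves (a).

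(b) We have

$$|\theta-\Pi_j\theta|^2=\sum_{l>j}\langle e_l,\theta\rangle^2,\qquad\langle e_l,\theta\rangle^2=\frac{\langle F_l,\Pi_l\theta\rangle^2}{|\Pi_lF_l|^2}.$$

Condition on $\Pi_l$, and assume $\Pi_l\theta\ne0$, since otherwise the term vanishes. The numerator has mean at most $|\theta|^2(1+d_l|\theta|^2)$. The denominator is at least the squared norm of the part of $\Pi_lF_l$ orthogonal to $\Pi_l\theta$. That squared norm is a central chi-square variable with at least $N-m-1$ degrees of freedom, and it is independent of the numerator. Its reciprocal has mean at most $1/(N-m-3)$. Summing over the at most $m$ indices $l>j$ proves (b). ∎
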